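# On the comparison of augmented Lagrangian schemes by their limit points

Claude

*Autonomous unpublished manuscript*

**Abstract**

The feasible limit points of the safeguarded Powell–Hestenes–Rockafellar (PHR) method are exactly the AL-AKKT points. We ask whether another augmented Lagrangian scheme can do better. We consider problems with locally Lipschitz gradients, and schemes that compute multipliers from constraint values and solve their subproblems to approximate first-order stationarity. We give an explicit necessary and sufficient condition for all feasible limit points of a scheme to be AL-AKKT. Our main result is that a scheme with this property has exactly the same feasible limit points as PHR on every subanalytic problem. Hence any gain over PHR on such a problem is paid for on another problem. We also prove that, with two or more constraints, no scheme is best on all polynomial problems. Finally, for semialgebraic merit functions tailored to the problem, the size needed to exclude an avoidable limit point admits no computable bound.

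**Keywords:** Nonlinear optimization, Augmented Lagrangian methods, Sequential optimality conditions, Tame optimization.

**AMS subject classifications:** 90C46, 90C30, 65K05

## 1 Introduction

We consider the nonlinear programming problem

$$\text{minimize } f(x)\quad\text{subject to}\quad h(x)=0,\ \ g(x)\leqslant 0, \tag{NLP}$$

where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ have locally Lipschitz derivatives. This regularity is assumed throughout.

An algorithm for (NLP) can be judged by the set of feasible points at which it may accumulate: the fewer non-minimizers in this set, the better. Sequential optimality conditions such as AKKT [2], CAKKT [6] and PAKKT [1] give upper estimates of this set, and each yields convergence to Karush–Kuhn–Tucker (KKT) points under a companion constraint qualification [5].

Andreani, Haeser, Mito, Ramos and Secchin [3] determined the set exactly for the safeguarded PHR method, and called its elements *AL-AKKT points*. Their convergence theory is therefore the best possible for that method. They showed by an example that using one penalty parameter per constraint enlarges the set, and they proposed such descriptions as a means of comparing different algorithms.

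The choice of the method itself was left open. Many penalty functions are available, and the preference for PHR rests largely on experiments such as those in [7]. Is there an augmented Lagrangian whose limit points are always among those of PHR, and sometimes fewer? Is there a best one?

Later work has refined the analysis of particular methods. The error bound condition is the weakest constraint qualification that keeps the PHR multipliers bounded [4], and this analysis extends to composite objectives [13]. Growing safeguards retain the AKKT guarantee [8]. Two complementary sequential conditions coincide for analytic constraints [14]. To our knowledge, earlier comparisons treat one pair of conditions at a time, and none covers all choices of the penalty function. We answer both questions for all schemes at once, in the sense of Definition 3 below.

### 1.1 Contributions of this article

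As in [3], the subproblem solver may return any approximate stationary point. A method is then described by the multipliers it may attach to given constraint values. We call a problem *tame* if its data are subanalytic, which includes polynomial and real analytic data. In this setting:

- we describe AL-AKKT by an explicit *defect* $E$, which involves neither penalty parameters nor safeguards (Theorem 1);
- we prove that a method produces only AL-AKKT points, on all problems, if and only if it drives $E$ to zero (Theorem 2);
- we deduce that, with two or more constraints, multipliers chosen freely within safeguards of order $\rho^\alpha$ preserve the limit points on tame problems if and only if $\alpha\leqslant1/4$ (Corollary 1);
- we prove our main result: a scheme that is never worse than PHR is never better on a tame problem (Theorem 3);
- we show that, with two or more constraints, every scheme has a limit point on some polynomial problem that PHR avoids, possibly after one constraint is multiplied by two (Theorem 4);
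- we show that no algorithm can construct a best semialgebraic merit function for every linear program with complementarity constraints (Theorem 5).

### 1.2 Notation

The numbers $m$ and $p$ are fixed until Section 5.2, with $N\doteq m+p\geqslant1$, while $n$ is arbitrary. We put

$$c\doteq(h,g),\qquad D\doteq\{0\}^m\times\mathbb R^p_-,\qquad D^\circ\doteq\mathbb R^m\times\mathbb R^p_+ .$$

Norms are Euclidean, $e_i$ are the canonical vectors and $\mathbf 1$ is the vector of ones. For $u\in\mathbb R^N$, its projection onto $D^\circ$ is $u_+$, and $u_-\doteq u-u_+$. Thus $\|u_+\|$ is the distance from $u$ to $D$. We write $[\cdot]_+$ for the ordinary positive part.

The Lagrangian is $L(x,y)\doteq f(x)+y^Tc(x)$, and $\nabla L$ is its gradient in $x$. Given $x^*$, the constant $K\geqslant1$ bounds $\|\nabla f\|$ and the Lipschitz constants of $c$, $\nabla f$ and $\nabla c$ on the closed ball $B(x^*,2)$. We often use

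$$\|v\|\|w\|-v^Tw\leqslant\tfrac12\|v-w\|^2. \tag{1}$$

A set or map is *tame* if it is globally subanalytic. A problem is tame if $f$ and $c$ are tame on a ball around the point under study. We use two standard facts [11].

* Sets defined from tame sets by first-order formulas are tame, and a tame family of nonempty sets has a tame selection.
* For small $t>0$, a tame map $v(t)$ is a convergent series in $t^{1/j}$, for some $j\in\mathbb N$, with finitely many negative powers.

In particular, as $t\downarrow0$, either $v$ converges or $\|v\|\to\infty$. Moreover,

$$t\dot v=\kappa v+o(\|v\|)\quad\text{for a constant }\kappa,\text{ with }\kappa>0\text{ if }v\to0. \tag{2}$$

If $v$ is integrable near $0$, then $tv\to0$.

## 2 The PHR method without its parameters

By [3, Theorem 1 and Proposition 1], a feasible $x^*$ is a limit point of some run of the safeguarded PHR method exactly when there are $x^k\to x^*$, $\rho_k\to\infty$ and a bounded sequence $\{\bar y^k\}\subset D^\circ$ such that

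$$\nabla L(x^k,y^k)\to0,\qquad y^k=(\bar y^k+\rho_kc(x^k))_+ . \tag{3}$$

We take this as the definition of an AL-AKKT point. Our first task is to identify what the formula for $y^k$ really requires.

**Definition 1.** *For $u\in\mathbb R^N$ and $y\in D^\circ$, let $R\doteq1+\|y\|$. The* defect *of $(u,y)$ is*

$$E(u,y)\doteq R\left(\|y\|\|u_+\|-y^Tu_+\right)+\sum_{i>m}y_i\min\{1,\,R[-u_i]_+\}.$$

All terms are continuous and nonnegative. The first measures the misalignment between the multiplier and the constraint violation, and the others measure complementarity. The next lemma says that a multiplier with small defect is almost a subgradient of $v\mapsto\|y\|\|v_+\|$.

**Lemma 1.** *For all $u,v\in\mathbb R^N$ and $y\in D^\circ$,*

$$y^T(v-u)\leqslant\|y\|\left(\|v_+\|-\|u_+\|\right)+E(u,y)\left(R^{-1}+\|v-u\|\right).$$

*Proof.* Let $E_0$ be the first term of $E$. By the Cauchy–Schwarz inequality,

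$$y^T(v_+-u_+)\leqslant\|y\|(\|v_+\|-\|u_+\|)+E_0/R.$$

The first $m$ entries of $v_--u_-$ vanish. For $i>m$,

$$(v_--u_-)_i\leqslant\min\{[-u_i]_+,\|v-u\|\}\leqslant\min\{1,R[-u_i]_+\}\,(R^{-1}+\|v-u\|).$$

Multiply by $y_i\geqslant0$ and add the inequalities. □

**Theorem 1.** *For a feasible point $x^*$ of (NLP), the following are equivalent:*

*(a) $x^*$ is AL-AKKT;*

*(b) $\nabla L(x^k,\rho_kc(x^k)_+)\to0$ for some $x^k\to x^*$ and $\rho_k\to\infty$;*

*(c) $\nabla L(x^k,y^k)\to0$ and $E(c(x^k),y^k)\to0$ for some $x^k\to x^*$ and $y^k\in D^\circ$.*

*Proof.* Clearly (b) implies (a).

To see that (a) implies (c), let $y=(\bar y+\rho u)_+$ with $\bar y\in D^\circ$, and put $r\doteq\|u_+\|$. Then

$$\rho r\leqslant\|y-\bar y\|,\qquad \rho\, y^Tu=y^T(y-\bar y),\qquad \|y\|\leqslant\|\bar y\|+\rho r.$$

Using (1), we obtain

$$E(u,y)\leqslant R\,(\|y\|r-y^Tu)\leqslant\frac{(1+\|\bar y\|+\rho r)\,\|\bar y\|^2}{2\rho}. \tag{4}$$

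The right side tends to zero along the sequences in (3).

Now assume (c). We omit the index $k$ and write $u=c(x)$, $r=\|u_+\|$, $E=E(u,y)$ and $\varepsilon=\|\nabla L(x,y)\|$. Choose $\rho\doteq R/r$ if $r>0$, and $\rho\doteq kR^3$ otherwise. Then $\rho\to\infty$, and $\omega\doteq(\rho r-\|y\|)^2/(2\rho)$ satisfies $R\omega\to0$.

Let $d$ minimize

$$\Theta(d)\doteq f(x+d)+\tfrac\rho2\|c(x+d)_+\|^2+(K+1)R\|d\|^2$$

over $\|d\|\leqslant1$, and put $v\doteq c(x+d)$. For large $k$, completing the square and applying Lemma 1 gives

$$\tfrac\rho2(\|v_+\|^2-r^2)\geqslant\|y\|(\|v_+\|-r)-\omega\geqslant y^T(v-u)-\omega-E\,(R^{-1}+K\|d\|).$$

Also, $L(x+d,y)-L(x,y)\geqslant-\varepsilon\|d\|-KR\|d\|^2$. Therefore $\Theta(d)\leqslant\Theta(0)$ implies

$$(R\|d\|)^2\leqslant(\varepsilon+KE)\,R\|d\|+R\omega+E,$$

so $R\|d\|\to0$. In particular $d$ is eventually an interior minimizer, and $\nabla L(x+d,\rho v_+)=-2(K+1)Rd\to0$. This is (b). □

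The last argument combines the regularized penalty technique of [2] with the Brøndsted–Rockafellar idea [9] of replacing an approximate subgradient by an exact one at a nearby point. The equivalence of (a) and (b) was conjectured for $C^1$ data in [3, Section 3.2]. We have it only for Lipschitz gradients, and we use it as a tool.

## 3 Comparing other methods with PHR

### 3.1 Multiplier laws

**Definition 2.** *A* multiplier law *is any set $S\subset[1,\infty)\times\mathbb R^N\times D^\circ$.*

*An* $S$-sequence *is a sequence $(\rho_k,u^k,y^k)\in S$ such that $\rho_k\to\infty$ and $u^k$ converges to a point of $D$.*

*A feasible $x^*$ is an* $S$-point *if there are $x^k\to x^*$ and an $S$-sequence with $u^k=c(x^k)$ and $\nabla L(x^k,y^k)\to0$.*

Suppose a method approximately solves subproblems of the form $\min f(x)+\psi(c(x))$. Its law consists of the triples $(\rho,u,\nabla\psi(u))$, where $\psi$ ranges over the penalty terms allowed with parameter $\rho$. Subgradients replace gradients if $\psi$ is nonsmooth. The $S$-points are the feasible limits that the method allows as $\rho\to\infty$ and the tolerances vanish.

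Sequential optimality conditions also fit this definition. For instance, CAKKT is given by the law $\sum_i|y_iu_i|\leqslant1/\rho$.

For tame laws we also use *$S$-arcs*. These are tame maps $t\mapsto(\rho,u,y)\in S$ such that $\rho\to\infty$ and $u$ converges to a point of $D$ as $t\downarrow0$. An arc has *finite action* if $y^T\dot u$ is integrable near $0$.

### 3.2 Problems with prescribed approximate multipliers

We now construct problems for which a prescribed sequence is, up to a controlled error, the only way to approach stationarity. The parameter $a_k$ trades accuracy in the constraint values against accuracy in the multipliers.

**Lemma 2.** *Let $u^k\to u^*\in D$, $\|y^k\|\to\infty$ and $a_k\in(0,1]$, with $\inf_k a_k\|y^k\|>0$. After passing to a subsequence, there is a problem (NLP) in $N+2$ variables, with linear objective and $c(0)=u^*$, such that:*

*(i) there are $x^k\to0$ with $c(x^k)=u^k$ and $\nabla L(x^k,y^k)\to0$;*

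*(ii) whenever $z^j\to0$ and $\nabla L(z^j,\tilde y^j)\to0$, there are $\theta_j\to1$ and indices $k=k(j)\to\infty$ with*

$$c(z^j)=u^k+o\left(a_k/\|y^k\|\right),\qquad\theta_j\tilde y^j=y^k+o(1/a_k).$$

*The same holds, with a tame problem, for a tame arc $(u,y,a)(t)$ of finite action, with $t\downarrow0$ in place of $k\to\infty$.*

*Proof.* For $(s,w,\delta)\in\mathbb R^N\times\mathbb R\times\mathbb R$, put

$$\ell\doteq\sqrt{\|s\|^2+w^2+\delta^2},\qquad W(s,w,\delta)\doteq w\ell .$$

The function $W$ is semialgebraic, positively homogeneous of degree two and smooth away from the origin. Hence its gradient is Lipschitz. It satisfies

$$\partial_wW\geqslant\ell,\qquad\|\nabla_sW\|\leqslant\ell,\qquad|W|\leqslant\ell^2 .$$

Let $u,b,a,q,\delta$ be $C^2$ functions of a real variable $t$, to be chosen below. Here $u$ and $b$ take values in $\mathbb R^N$, with $\|b\|=1$ and $u(0)=u^*$, while $a,q\geqslant0$ and $q(0)=0$. In the variables $x=(t,s,w)$, define

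$$f\doteq-b(0)^Ts,\qquad c\doteq u+a\,\big(s-(b^Ts)b\big)+\big(q\,b^Ts+W(s,w,\delta)\big)\,b .$$

At a point $(t,0,0)$ with $\delta(t)=0$ and $q(t)>0$, the multiplier $y=b/q$ gives

$$c=u(t),\qquad\nabla L=\big(y^T\dot u(t),\ b(t)-b(0),\ 0\big). \tag{5}$$

Next, consider any sequence $(t,s,w)\to0$ with $\nabla L\to0$ for multipliers $\tilde y$, and put $\eta\doteq b^T\tilde y$. Since $\partial_wL=\eta\,\partial_wW$, we have $\eta\ell\to0$, and so $\eta\nabla_sW\to0$. The equation in $s$ now reads

$$a(\tilde y-\eta b)+q\eta\, b-b(0)\to0 .$$

Its components along $b$ and orthogonal to $b$ give $q\eta\to1$ and $a(\tilde y-\eta b)\to0$. Consequently $q>0$ eventually, and

$$\ell=o(q),\qquad c=u+o\big(q(a+q)\big),\qquad a\left(\frac{\tilde y}{q\eta}-\frac bq\right)\to0. \tag{6}$$

*Choice for an arc.* Take $b\doteq y/\|y\|$, $q\doteq1/\|y\|$ and $\delta\equiv0$. After substituting a suitable even power of $t$ for $t$, the bounded functions $u,b,a,q$ extend to even analytic functions near $0$. Extend them to $\mathbb R$ in any admissible $C^2$ way. The function $y^T\dot u$ is odd, meromorphic and integrable near $0$, so it tends to zero. Thus (5) gives (i). Since $q=O(a)$, (6) gives (ii).

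*Choice for a sequence.* Put $b^k\doteq y^k/\|y^k\|$ and $q_k\doteq1/\|y^k\|$. We may assume that $\pi_k\doteq(u^k,b^k,a_k,q_k)$ converges to some $\pi_*$.

Let $\delta(t)\doteq t^5\sin(\pi/t)$, with $\delta(0)\doteq0$. Take smooth functions $\chi_k:\mathbb R\to[0,1]$ with disjoint compact supports, such that $\chi_k=1$ near $1/k$ and $1/k$ is the only zero of $\delta$ in $\operatorname{supp}\chi_k$. Define

$$(u,b,a,q)(t)\doteq\pi_*+\sum_k\chi_k(t)(\pi_k-\pi_*),$$

and then normalize $b$. Passing to a sufficiently fast subsequence ensures that the series converges in $C^2$, that $b$ does not vanish before normalization, and that

$$q_k<\inf\{|\delta(t)|:\ 0<\chi_k(t)<1\}.$$

At $t=1/k$ we have $\dot u=0$, so (5) gives (i). In (6), the inequality $q(t)>0$ forces $\chi_k(t)>0$ for some $k$, and $k\to\infty$ because $t\to0$. Eventually $|\delta(t)|\leqslant\ell<q(t)\leqslant q_k$, so $\chi_k(t)=1$. Thus (6) gives (ii). □

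### 3.3 The comparison theorem

**Theorem 2.** *Let $S$ be a multiplier law.*

*(a) Every $S$-point of every problem (NLP) is AL-AKKT if and only if $E\to0$ along every $S$-sequence.*

*(b) If $S$ is tame, then every $S$-point of every tame problem is AL-AKKT if and only if $E\to0$ along every $S$-arc of finite action.*

*Proof.* Sufficiency in (a) follows from Theorem 1.

For sufficiency in (b), let $x^*$ be an $S$-point of a tame problem. For small $t>0$, make a tame selection of $(\rho,x,y)$ with $(\rho,c(x),y)\in S$ and

$$1/\rho+\|x-x^*\|+\|\nabla L(x,y)\|\leqslant t. \tag{7}$$

By (2), $\dot x$ is bounded. With $u=c(x)$, so is

$$y^T\dot u=(\nabla L(x,y)-\nabla f(x))^T\dot x. \tag{8}$$

The arc therefore has finite action. Hence $E\to0$, and Theorem 1 applies.

We prove necessity for sequences and arcs together. Suppose that $E\not\to0$. Passing to a subsequence or shortening the arc, we may assume that one fixed term of $E$ is at least $\gamma>0$, and that either $y$ converges or $\|y\|\to\infty$. Let $u\to u^*$.

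If $y\to y^*$, then $E(u^*,y^*)>0$ and $u^*_+=0$, so $y_i^*>0>u_i^*$ for some $i>m$. Take $f(x)=-(y^*)^Tx$ and $c(x)=u^*+x$. The origin is an $S$-point. It violates Theorem 1(b), because the $i$th entry of $\nabla L(x,\rho c(x)_+)$ equals $-y^*_i$ near the origin.

Suppose now that $\|y\|\to\infty$. Put $q\doteq1/\|y\|$ and $r\doteq\|u_+\|$. We apply Lemma 2 with a value of $a$ specified below. By (i), the origin is an $S$-point. If it were AL-AKKT, then Theorem 1(b) and (ii) would give vectors $u'$ and numbers $\sigma>0$ such that, along a subsequence,

$$u'=u+o(aq),\qquad\sigma u'_+=y+o(1/a). \tag{9}$$

There are two cases.

* *The first term of $E$ is at least $\gamma$.* Take $a\doteq\sqrt r$. Eventually $\gamma\leqslant4\|y\|^2r$, so $q=O(a)$ and Lemma 2 applies. Taking norms in (9) gives $\sigma=(1+o(1))/(qr)$. Hence
$$\|y-\sigma u_+\|\leqslant o(1/a)+\sigma\,o(aq)=o(r^{-1/2}).$$
By (1), $\|y\|r-y^Tu_+\leqslant\|y-\sigma u_+\|^2/(2\sigma)=o(q)$. The first term of $E$ then tends to zero, a contradiction.

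* *$y_i\min\{1,R[-u_i]_+\}\geqslant\gamma$ for some $i>m$.* Then $u_i<0$. Take $a\doteq\min\{1,|u_i|/q\}$. Eventually $ay_i\geqslant\gamma/2$, so Lemma 2 applies. By (9), $u_i'=(1+o(1))u_i<0$. Thus $(u'_+)_i=0$ and $ay_i\to0$, a contradiction. □

Theorem 2 reduces a statement about all optimization problems to a calculation in $\mathbb R^N\times\mathbb R^N$. It also shows that $E\to0$ is the weakest test on constraint values and multipliers that, added to $\nabla L\to0$, gives a primal-dual algorithm the guarantee of PHR.

### 3.4 On growing safeguards

Local minimizers remain reachable when safeguards grow like $\rho^\alpha$ with $\alpha<1$, as discussed in [3, Section 3.3]. The elastic safeguards of [8] correspond to $\alpha<1/2$. We determine when such growth creates new limit points.

Fix $C>0$. For $\alpha>0$, let $S_\alpha$ be the law

$$y=(\bar y+\rho u)_+\quad\text{for some }\bar y\in D^\circ\text{ with }\|\bar y\|\leqslant C\rho^\alpha .$$

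**Corollary 1.** *Let $N\geqslant2$. The $S_\alpha$-points coincide with the AL-AKKT points on all tame problems if and only if $\alpha\leqslant1/4$. For every $\alpha>0$, they differ on some problem (NLP).*

*Proof.* Every AL-AKKT point is an $S_\alpha$-point, by Theorem 1(b). The laws increase with $\alpha$, and they are tame for rational $\alpha$.

Take an $S_{1/4}$-arc of finite action. Put $r\doteq\|u_+\|$ and $v\doteq(y-\bar y)/\rho$, so that

$$r\leqslant\|v\|\leqslant r+\|\bar y\|/\rho\to0.$$

For each $i$, either $y_i\equiv0$ or $v_i\equiv u_i$ near $t=0$. Thus, by (2),

$$o(1)=t\,y^T\dot u=t\,y^T\dot v=(\rho v+\bar y)^T\big(\kappa v+o(\|v\|)\big),\qquad\kappa>0 .$$

Since $\|\bar y\|^2/\rho\to0$, this gives $\rho\|v\|^2\to0$, and hence $\sqrt\rho\,r\to0$. Now (4) yields $E=O(\rho^{-1/4}+\sqrt\rho\,r)\to0$, and Theorem 2(b) applies.

Conversely, take a rational $\beta$ with $0<\beta<\min\{\alpha,1/3\}$, and set

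$$\rho=1/t,\qquad u=t^{2\beta}e_1,\qquad\bar y=Ct^{-\beta}e_2 .$$

Then $y=t^{2\beta-1}e_1+Ct^{-\beta}e_2$ and $E\to C^2/2$. Theorem 2(a) gives the last assertion. Since $y^T\dot u=2\beta t^{4\beta-2}$, the arc has finite action when $\beta>1/4$. Such a $\beta$ exists if $\alpha>1/4$, and then Theorem 2(b) applies to $S_\beta\subset S_\alpha$. □

The negative assertions concern free choice of $\bar y$ within the safeguards, as allowed in [3, 8]. They do not exclude better behavior of a particular update.

## 4 The PHR method is undominated on tame problems

A law may have few points simply because it offers few multipliers. A penalty method, however, must offer a multiplier for every constraint value.

**Definition 3.** *A law $S$ is a* scheme *if there are $\rho_k\to\infty$ and upper semicontinuous maps $Y_k:\mathbb R^N\rightrightarrows D^\circ$, with nonempty compact convex values, such that $\{\rho_k\}\times\operatorname{graph}Y_k\subset S$ and, whenever $u^k\to u$ and $y^k\in Y_k(u^k)$,*

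$$\liminf_k\,(y^k)^Tu^k\geqslant0,\qquad\text{and}\qquad\|y^k\|\to\infty\ \text{ if }u\notin D. \tag{10}$$

Property (10) passes to subsequences, as one sees by taking $u^k=u$ at the missing indices.

For example, let $\psi_k$ be finite convex functions, nondecreasing in the last $p$ variables, with $\psi_k(0)\to0$. Suppose that $u^k\to u$ implies $\liminf\psi_k(u^k)\geqslant0$, and that $\psi_k(u^k)\to\infty$ when $u\notin D$. Then $Y_k=\partial\psi_k$ satisfies (10), because $y^Tu\geqslant\psi_k(u)-\psi_k(0)$.

Thus PHR, the $\ell_q$ penalties, sharp augmented Lagrangians and the exponential multiplier method with freely chosen safeguarded multipliers all define schemes. The definition itself requires neither convexity of the penalty nor that $Y_k$ be a gradient.

**Theorem 3.** *Let $S$ be a scheme such that every $S$-point of every problem (NLP) is AL-AKKT. Then, on every tame problem, the $S$-points are exactly the AL-AKKT points. If $S$ is tame, the hypothesis is needed only for tame problems.*

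Equivalently, a scheme that avoids a single AL-AKKT point of a single tame problem has, on another problem, a limit point that PHR avoids.

*Proof.* Let $x^*$ be an AL-AKKT point of a tame problem, and let $U\doteq c(B(x^*,2))$. We must show that $x^*$ is an $S$-point.

*Step 1: a uniform bound on the defect.* We claim that for every $\gamma>0$ there is $\theta>0$ such that

$$k\geqslant1/\theta,\quad u\in U,\quad y\in Y_k(u),\quad\|y\|\|u_+\|\leqslant\theta\quad\Longrightarrow\quad E(u,y)\leqslant\gamma. \tag{11}$$

Otherwise there is a subsequence with $u^k\to u^*$, $\|y^k\|\|u^k_+\|\to0$ and $E(u^k,y^k)>\gamma$. By (10), $u^*\in D$. This contradicts Theorem 2(a).

Suppose instead that $S$ is tame and the hypothesis is known only for tame problems. By (10), the same subsequence satisfies

$$\sum_i|y_i^ku_i^k|\leqslant2\|y^k\|\|u^k_+\|-(y^k)^Tu^k\leqslant o(1).$$

We can therefore select an $S$-arc with $E\geqslant\gamma$ and

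$$1/\rho+\|u-u^*\|+\sum_i|y_iu_i|\leqslant t.$$

By (2), $\dot u_i=O(|u_i|/t)$, so $y^T\dot u$ is bounded. This contradicts Theorem 2(b), and (11) is proved.

From now on, $\theta$ is the value corresponding to $\gamma=1$.

*Step 2: a reference path.* By Theorem 1(b), there is a tame arc satisfying (7) with $y=\rho\,c(x)_+$. Write $u=c(x)$ and $r=\|u_+\|$. Along this arc $E(u,y)=0$. There are two alternatives.

* **(A)** $y(t)$ converges to some $y^*$. We replace the path by the constant pair $(x^*,y^*)$. Then $\nabla L=0$, $E=0$ and $r=0$.
* **(B)** $\|y(t)\|\to\infty$. Then $\|y\|\dot r=y^T\dot u$ is bounded by (8), so $\|y\|r\to0$ by (2). For analytic data, this complementarity property goes back to [6].

Fix $t_0\in(0,1)$ so small that the path is continuous and $\|y\|r<\theta$ on $(0,t_0]$.

*Step 3: a fixed point.* Fix $k\geqslant1/\theta$, and let $\beta_k$ bound $Y_k$ on $U$. In case (A), put $I\doteq\{t_0\}$. In case (B), put $I\doteq[\tau_k,t_0]$, where $0<\tau_k<t_0$ and $\|y(\tau_k)\|>\beta_k$.

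For $t\in I$, $\|d\|\leqslant1$ and $y'\in D^\circ$ with $\|y'\|\leqslant\beta_k$, define

$$x'\doteq x(t)+d,\qquad u'\doteq c(x'),\qquad r'\doteq\|u'_+\|,$$

$$M\doteq1+\|y(t)\|+\|y'\|,\qquad F\doteq\nabla L(x',y')+(K+1)Md .$$

Let $\chi:\mathbb R_+\to[0,1]$ be continuous, equal to $1$ on $[0,\theta/2]$, and zero exactly on $[\theta,\infty)$. Writing $\Pi$ for projections, consider the map

$$(t,d,y')\mapsto\big\{\Pi_I\big(t+\|y(t)\|-\|y'\|\big)\big\}\times\big\{\chi(\|y'\|r')\,\Pi_{B(0,1/M)}(d-F)\big\}\times Y_k(u').$$

It sends a compact convex set into itself, and it is upper semicontinuous with nonempty compact convex values. By Kakutani's theorem [12], it has a fixed point. All quantities below refer to this fixed point, and $x,y,u,r$ are evaluated at its component $t$.

In case (B), the choice of $\tau_k$ excludes $t=\tau_k$. Hence

$$\|y'\|\leqslant\|y\|,\quad\text{with equality if }t<t_0. \tag{12}$$

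In both cases, therefore, $\|y'\|r<\theta$. If $\|y'\|r'\geqslant\theta$, then $d=0$ and $r'=r$, which is impossible. So $\|y'\|r'<\theta$, and (11) gives $E'\doteq E(u',y')\leqslant1$.

Moreover, $d=\lambda(d-F)$ for some $\lambda\in(0,1]$. Thus

$$F^Td\leqslant0,\qquad M\|d\|\leqslant1 .$$

Taylor's formula gives

$$\nabla L(x',y')^Td\geqslant y'^T(u'-u)-K\|d\|-KM\|d\|^2,$$

$$\big(\nabla L(x',y')-\nabla L(x,y)\big)^Td\geqslant(y'-y)^T(u'-u)-KM\|d\|^2 .$$

Together with $F^Td\leqslant0$ and (7), these imply

$$y'^T(u'-u)\leqslant K\|d\|, \tag{13}$$

$$M\|d\|^2+(y'-y)^T(u'-u)\leqslant t_0\|d\|. \tag{14}$$

Put $R'\doteq1+\|y'\|$. Lemma 1, applied to $(u',y')$ and to $(u,y)$, gives

$$y'^T(u'-u)\geqslant\|y'\|(r'-r)-E'\left(1/R'+K\|d\|\right), \tag{15}$$

$$y^T(u'-u)\leqslant\|y\|(r'-r). \tag{16}$$

*Step 4: the cutoff is inactive.* Keep $t_0$ fixed and let $k\to\infty$ along a subsequence on which $t$ converges and $\|y'\|$ has a limit in $[0,\infty]$.

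If $y'$ is bounded, then $r'\to0$ by (10). If $\|y'\|\to\infty$, then $\|y'\|r\to0$. Indeed, $r=0$ in case (A), while in case (B) relation (12) forces $t\to0$ and $\|y'\|r\leqslant\|y\|r\to0$. By (13) and (15),

$$\|y'\|r'\leqslant\|y'\|r+(2K+1)/R'\to0 .$$

In either situation $r'\to0$ and $\|y'\|r'\to0$. Hence $\chi(\|y'\|r')=1$ eventually, and $E'\to0$ by (11).

*Step 5: the projection is inactive.* Combining (14), (15) and (16), we obtain

$$(M\|d\|)^2\leqslant(t_0+KE')\,M\|d\|+E'M/R'+M\,(\|y\|-\|y'\|)(r'-r). \tag{17}$$

Along our subsequence, either $y$ is bounded, or $t\to0$ in case (B) and eventually $\|y\|=\|y'\|$. So $M/R'$ is bounded.

The last term of (17) has nonpositive upper limit, as the following cases show.

* It vanishes when $\|y\|=\|y'\|$.
* If $y$ is bounded and $\|y'\|\leqslant\|y\|$, then $M$ is bounded and the term is at most $M\|y\|r'\to0$.
* If $\|y'\|>\|y\|$, we are in case (A), so $r=0$ and the term is nonpositive.

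It follows that $\limsup M\|d\|\leqslant t_0<1$. The projection is therefore eventually inactive, and $F=0$.

Thus, for arbitrarily large $k$, we have found $x'$ and $y'\in Y_k(c(x'))$ with

$$\|x'-x^*\|\leqslant3t_0,\qquad\|\nabla L(x',y')\|\leqslant2(K+1)t_0 .$$

Since $t_0$ is arbitrarily small, $x^*$ is an $S$-point. □

Together, Theorems 2 and 3 turn a one-sided calculation into an equivalence between methods.

**Example 1.** Let $N\geqslant2$, let $\nu>2$ be rational, and consider the tame scheme $y=\rho\nabla\psi(u)$, where

$$\psi(u)=\tfrac12\|u_+\|^2+\tfrac1\nu\sum_i|(u_+)_i|^\nu .$$

It has the same limit points as PHR on all tame problems if and only if $\nu\geqslant5/2$.

Indeed, put $r=\|u_+\|$. On an arc of finite action, (2) applied to $\psi(u)$ gives $\rho r^2\to0$. By (1), $E=O((1+\rho r)\rho r^{2\nu-2})$, which tends to zero for $\nu\geqslant5/2$.

For $\nu<5/2$, take $u=t(e_1+2e_2)$ and $\rho=t^{1/2-\nu}$. Then $\|y\|$ has order $t^{3/2-\nu}$, so the action is finite. The angle between $u$ and $y$ has order $t^{\nu-2}$, so $E$ has a positive limit.

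**Remark 1.** Tameness of the problem cannot be removed from the conclusion of Theorem 3. Consider the scheme $y=\rho u_+$ with $\rho$ restricted to powers of $4$. Apply Lemma 2 with

$$\sigma_k=2\cdot4^k,\qquad u^k=\sigma_k^{-3/5}e_1,\qquad y^k=\sigma_ku^k,\qquad a_k=\sigma_k^{-3/10}.$$

The origin is AL-AKKT by (i). By (ii), any penalty sequence reaching it must have $\rho=(1+o(1))\sigma_k$. The restricted scheme therefore avoids it.

## 5 Nonexistence of a best scheme

### 5.1 Schemes based on constraint values

Theorem 3 does not say that PHR is at least as good as every other scheme. In fact, no scheme has that property.

**Theorem 4.** *Let $N\geqslant2$ and let $S$ be any scheme. There is a problem with linear objective and polynomial constraints of degree six, and an $S$-point of it, that fails AL-AKKT either for the given constraints or after the first constraint is multiplied by two.*

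*Proof.* Fix $t_0>0$. The set $\{(t,y):t\in[0,t_0],\ y\in Y_k(t^6\mathbf 1)\}$ is connected, since $Y_k$ is upper semicontinuous with nonempty compact convex values. On this set $t^4\|y\|$ vanishes at $t=0$. By (10), it exceeds $1$ at $t=t_0$ when $k$ is large.

Letting $t_0\to0$, we find a subsequence with $t_k\to0$, $y^k\in Y_k(t_k^6\mathbf 1)$ and $t_k^4y^k\to b$, where $\|b\|=1$. In the variables $(t,s,w)\in\mathbb R\times\mathbb R^N\times\mathbb R$, define

$$f\doteq-b^Ts,\qquad c\doteq t^6\mathbf 1+t^4s+w\left(w^2/3+\|s\|^2\right)b .$$

At $(t_k,0,0)$ we have $\nabla L=(6t_k^5\mathbf 1^Ty^k,\ t_k^4y^k-b,\ 0)\to0$. Thus the origin is an $S$-point.

Along any sequence converging to the origin with $\nabla L\to0$,

$$(b^Ty)(w^2+\|s\|^2)\to0,\qquad t^4y-b+2w(b^Ty)s\to0 .$$

Hence $t^4y\to b$, then $(s,w)=o(t^2)$, and finally $c=t^6(\mathbf 1+o(1))$.

By Theorem 1(b), AL-AKKT requires $b$ to be parallel to $\mathbf 1$. After the first constraint is doubled, it requires $b$ to be parallel to $(4,1,\dots,1)$. These requirements are incompatible. □

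### 5.2 Merit functions tailored to the problem

One could try to escape Theorem 4 by using derivatives of the constraints, auxiliary variables, or the formulas defining the problem. We now allow all of these for polynomial problems. Let $\Omega$ denote the feasible set.

**Definition 4.** *A* merit function *is a semialgebraic function $\Phi(\rho,x,z)$ on $[1,\infty)\times\mathbb R^n\times\mathbb R^l$, of class $C^1$ in $(x,z)$, such that, whenever $\rho_k\to\infty$ and $(x^k,z^k)\to(x,z)$:*

1. *$\liminf\Phi(\rho_k,x^k,z^k)\geqslant f(x)$, and $\Phi(\rho_k,x^k,z^k)\to\infty$ if $x\notin\Omega$;*
2. *$\Phi(\rho_k,x^k,0)\to f(x)$ if all $x^k$ belong to $\Omega$.*

*A point $x\in\Omega$ is a* limit point *of $\Phi$ if $\nabla_{x,z}\Phi\to0$ along some such sequence.*

*We say that $\Phi$ has* size *at most $B$ if $l\leqslant B$ and its graph is a Boolean combination of sign conditions on at most $B$ real polynomials of degree at most $B$.*

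For a graph $G$ on $\{1,\dots,n\}$, consider

$$\begin{array}{ll}\text{minimize}&-\mathbf 1^Tx\\ \text{subject to}& x\geqslant0,\quad\mathbf 1^Tx\leqslant1,\quad x_ix_j=0\ \text{ for nonadjacent } i\neq j.\end{array} \tag{18}$$

Its solution set $\Delta\doteq\{x\in\Omega:\mathbf 1^Tx=1\}$ is the clique complex of $G$. The feasible set is the cone over $\Delta$ whose apex is the origin, and the origin is the global *maximizer*.

The first half of the next proof is a deformation argument of the kind used in nonsmooth critical point theory [10]. The persistence of topologically critical points under approximation also appears in [18] and, for the Scholtes regularization, in [15].

**Lemma 3.** *If some merit function for (18) does not have the origin as a limit point, then $\Delta$ is contractible. If $\Delta$ is contractible, then some merit function has only global minimizers as limit points.*

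*Proof.* Suppose that the origin is not a limit point of $\Phi$. Then there is $\delta\in(0,1)$ such that $\|\nabla_{x,z}\Phi\|\geqslant2\delta$ on $B(0,3\delta)$ for all large $\rho$. For each such $\rho$, choose a smooth vector field $V$ on this ball with $\|V\|\leqslant1$ and $V^T\nabla_{x,z}\Phi\leqslant-\delta$.

For $x\in\delta\Omega$ and $\tau\in[0,\delta]$, let $X(x,\tau)$ be the $x$-component at time $\tau$ of the flow starting from $(x,0)$. By Definition 4 and compactness, as $\rho\to\infty$ we have, uniformly in $(x,\tau)$,

$$\operatorname{dist}(X,\Omega)\to0,\qquad\mathbf 1^TX\geqslant\mathbf 1^Tx+\delta\tau-o(1).$$

The set

$$Z\doteq(\delta\Delta\times[0,\delta])\cup(\delta\Omega\times\{\delta\})$$

is contractible. On $Z$ we eventually have $\mathbf 1^TX\geqslant\delta^2/2$, so $X/\mathbf 1^TX$ lies in a neighborhood that retracts onto the polyhedron $\Delta$. Composing with the retraction gives a continuous map $Z\to\Delta$ that sends $(\delta x,0)$ to $x$. Thus $\Delta$ is homeomorphic to a retract of $Z$, and is contractible.

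Conversely, suppose that $\Delta$ is contractible. Then there is a retraction $\pi:\Omega\to\Delta$, which can be taken piecewise linear [19]. Let $\widehat\Omega\doteq\mathbb R_+\Delta$. On $\widehat\Omega\times\mathbb R_+$, define

$$H(v,\tau)\doteq(\mathbf 1^Tv+\tau)\;\pi\!\left(\frac{v}{\mathbf 1^Tv+\tau}\right),\qquad H(0,0)\doteq0 .$$

This map is continuous, positively homogeneous and piecewise linear. It takes values in $\widehat\Omega$, and satisfies $H(v,0)=v$ and $\mathbf 1^TH=\mathbf 1^Tv+\tau$.

Extend $H$ piecewise linearly over a finite subdivision of $\mathbb R^{n+1}$ into simplicial cones. Add $(\mathbf 1^Tv+\tau-\mathbf 1^TH)e_1$ to the extension, so that the last identity holds everywhere.

Let $H_\rho(v,\tau)$ be the average of $H$ over the cube of side $1/\rho$ centered at $(v,\tau)$. It is $C^1$ with uniformly bounded derivatives, and

$$\|H_\rho-H\|=O(1/\rho),\qquad\mathbf 1^T\partial_\tau H_\rho=1 .$$

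It is jointly semialgebraic, because $H_1$ is piecewise polynomial and $H_\rho(\cdot)=H_1(\rho\,\cdot)/\rho$.

Put $P(v)\doteq\|[-v]_+\|^2+\sum v_i^2v_j^2$, where the sum runs over nonadjacent pairs. With the auxiliary variable $z=(v-x,\tau)$, define

$$\Phi\doteq-\mathbf 1^Tx+\frac\rho2\Big(\|x-H_\rho(v,\tau)\|^2+P(v)+[-\tau]_+^2+[\mathbf 1^Tx-1]_+^2\Big).$$

We have $\Phi\geqslant f$, and $\Phi=f+O(1/\rho)$ when $x\in\Omega$ and $z=0$. If $\Phi$ stays bounded along a convergent sequence with $\rho\to\infty$, the limit satisfies $x=H(v,\tau)\in\widehat\Omega$ and $\mathbf 1^Tx\leqslant1$. So $\Phi$ is a merit function.

Suppose it has a limit point with $\mathbf 1^Tx<1$. In the linear coordinates $(x,v,\tau)$, the equation in $x$ gives $\rho(x-H_\rho)\to\mathbf 1$. Then

$$\partial_\tau\Phi=-\rho(x-H_\rho)^T\partial_\tau H_\rho-\rho[-\tau]_+\leqslant-1+o(1),$$

a contradiction. □

**Theorem 5.** *For every computable function $B:\mathbb N\to\mathbb N$, there is a problem (18), in some number $n$ of variables, such that:*

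1. *every merit function of size at most $B(n)$ has the global maximizer as a limit point;*
2. *some merit function has only global minimizers as limit points.*

*Consequently, if an algorithm outputs a merit function for every problem (18), then on some instance its output has a limit point that another merit function avoids.*

*Proof.* Suppose that no such problem exists for some computable $B$. By Lemma 3, $\Delta$ is then contractible if and only if some merit function of size at most $B(n)$ avoids the origin.

The latter statement is a first-order sentence over the reals that can be computed from $G$. It is a finite disjunction over $l$ and over Boolean combinations, with quantifiers over the coefficients of the polynomials. Differentiability and the conditions of Definition 4 are expressed in $\varepsilon$–$\delta$ form. By Tarski's theorem [17], its truth is decidable.

The barycentric subdivision of a finite simplicial complex is a clique complex. We could therefore decide whether a finite simplicial complex is contractible. This is impossible, by a consequence of Novikov's theorem; see the appendix of [16].

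For the last assertion, let $B(n)$ bound the sizes of the descriptions output by the algorithm on the finitely many graphs with $n$ vertices. Such a bound is computable. □

## 6 Conclusions

The AL-AKKT condition was introduced as the best convergence statement for one algorithm. Theorem 3 shows that, on tame problems, a change of penalty function cannot improve this statement without creating new limit points on other problems. Theorem 2 identifies the changes that create no new limit points, through the defect $E$. Theorems 4 and 5 rule out a best scheme for two or more constraints, and a computable choice of best semialgebraic merit functions.

These conclusions depend on the model. The gradients are locally Lipschitz, and the subproblem solver is only required to return approximate first-order stationary points. Second-order conditions or descent requirements may exclude further points. For multiplier updates that depend on the history of a run, a law gives only an upper estimate of the limit points. Barrier methods are covered by Theorem 2, but not by Theorem 3.

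We have also compared sets of limit points, and not the constraint qualifications associated with them. We do not know whether some scheme guarantees KKT limit points under a constraint qualification strictly weaker than the AL-regularity of [3] on tame problems.
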